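# A lower bound for continuous fixed point algorithms based on the forward–backward operator with a long constant stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many algorithms for minimizing the sum of a smooth and a nonsmooth convex function use the problem only through its forward–backward operator. We determine, up to a logarithmic factor, how fast such algorithms can be when the stepsize $c$ is constant and $\kappa=cL\ge2$, where $L$ is the Lipschitz constant of the gradient. Our lower bound covers every deterministic algorithm whose next point depends continuously on the operator values already seen. No span condition, stationarity, or limit on memory is assumed. In dimension at least $2(N+3)^2$, the worst-case objective error after $N\ge\kappa$ evaluations is at least a constant multiple of $\kappa LR^2/(N^2\log^6\kappa)$, where $R$ bounds the initial distance to a solution. This exceeds the classical order $LR^2/N^2$ by a factor $\kappa^{1-o(1)}$. The bound already holds for problems with initial objective error at most $2R^2/c$, and on these an explicit inertial algorithm has error at most $81\kappa LR^2/N^2$.

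**MSC:** 47H10; 65K05; 68Q17; 90C25

**Keywords:** Convex minimization problems; Fixed points; Forward–backward algorithms; Lower complexity bounds

## 1 Introduction

In what follows, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $[n]=\{1,\dots,n\}$. We consider the problem

$$\underset{x\in\mathcal H}{\text{minimize}}\ \Psi(x):=\psi_1(x)+\psi_2(x),\tag{1}$$

where $\psi_1$ is convex with an $L$-Lipschitz gradient and $\psi_2$ is proper, lower semicontinuous, and convex. The minimum $\Psi^*$ is assumed to be attained. For every $c>0$, the minimizers are the fixed points of the forward–backward operator

$$S=\operatorname{prox}_{c\psi_2}(I-c\nabla\psi_1).\tag{2}$$

We put $\kappa=cL$, and $R$ denotes a bound on the distance from the starting point to a minimizer.

The *forward–backward splitting* algorithm iterates $S$, possibly with relaxation, and converges weakly when $\kappa<2$ [4]. Beck and Teboulle [1] added an inertial step, and their FISTA has objective error $O(LR^2/N^2)$ after $N$ evaluations of $S$ when $\kappa=1$.

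In 2022, Yatakoat, Suantai, and Hanjing [25] inserted the forward–backward operator into an inertial version of the SP-iteration [19]. With a constant stepsize their algorithm reads as follows.

**(SP-FBS).** Given $x_0,x_1\in\mathcal H$, for $n\ge1$ let

$$\begin{aligned}u_n&=x_n+\alpha_n(x_n-x_{n-1}),& v_n&=(1-\beta_n)u_n+\beta_nSu_n,\\ y_n&=(1-\gamma_n)v_n+\gamma_nSv_n,& x_{n+1}&=(1-\theta_n)y_n+\theta_nSy_n.\end{aligned}$$

They proved weak convergence under conditions that include $\kappa<2$. To avoid this restriction, they gave a second algorithm, which changes the stepsize by the linesearch of Bello Cruz and Nghia [2]. This raises the question of whether changing the stepsize is necessary. Could a better fixed point algorithm, applied to the same operator $S$, make up for a stepsize that is too long?

For convergence alone, the answer is yes. Under-relaxation permits $\kappa<4$ for monotone inclusions [7] and arbitrary $\kappa$ for problem (1) [20]. For the rate, the lower bounds known to us do not answer the question.

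- The classical bound of order $LR^2/N^2$ [16, 17] and its exact forms [5, 10] do not grow with $c$. Neither does the exact bound for strongly convex composite problems [23].
- The bounds for fixed point iterations in [18] concern general nonexpansive operators.
- The bounds for conditional gradient methods [9, 14] concern the limiting case $c=\infty$.

We show that the answer is no for all deterministic algorithms that depend continuously on the observed values of $S$. For $\kappa\ge2$, define

$$\ell=\ell(\kappa)=\max\Big\{1,\Big\lfloor\frac{\kappa}{(32\lceil\log_2\kappa\rceil)^3}\Big\rfloor\Big\}.\tag{3}$$

Our main result, Theorem 4.1, says that in dimension at least $2(N+3)^2$ every such algorithm with $N$ evaluations has, on some problem, objective error at least

$$\frac{R^2}{216\,c\,\lceil(N+1)/\ell\rceil^2}.$$

For $N\ge\kappa$ this is of order $\kappa LR^2/(N^2\log^6\kappa)$. The hard problem has initial objective error at most $2R^2/c$. Section 5 shows that, for such problems, only the logarithm and the constant can be improved.

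The proof has two parts. Section 3 treats algorithms with prescribed coefficients, the class studied in [12] for $\kappa=1$. It uses the performance estimation framework [6, 21, 22], whose dual problem has also been used to study optimal fixed-step methods for smooth minimization [8]. The dual multipliers form matrices of a type familiar from stability theory [24]. We view them as generators of two Markov chains and compare the capacities of these chains. This step borrows the dyadic decomposition used for triangular truncation (compare [13]) and the idea of Maz'ya's capacitary inequality [15]. Section 4 passes to continuous algorithms by combining Kakutani's theorem with the classical device of choosing directions orthogonal to past queries [16].

## 2 Preliminaries

We first fix the class of algorithms.

**Definition 2.1** A *continuous fixed point algorithm with $N$ evaluations* consists of a point $x_0\in\mathcal H$ and norm-continuous maps $\mathcal A_i:\mathcal H^i\to\mathcal H$, $i\in[N]$. It computes

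$$u_1=x_0,\qquad u_{i+1}=\mathcal A_i(Su_1,\dots,Su_i)\quad(i\in[N])$$

and returns $u_{N+1}$. The maps may depend on $x_0,N,c,L,R$, but not otherwise on the problem.

The next notion describes a run with $c=R=1$ and $x_0=0$. A *data set* consists of vectors $z,u_i,p_i,a_i$ in a Euclidean space and real numbers $f_i,g_i$, for $i\in[n]$. We add an index $*$ with $u_*=p_*=z$, $a_*=0$, and $f_*=g_*=0$, and we write $b_i=u_i-p_i-a_i$. The data set is *admissible* if

$$f_j\ge f_i+\langle a_i,u_j-u_i\rangle+\tfrac1{2\kappa}\|a_i-a_j\|^2,\tag{4}$$

$$g_j\ge g_i+\langle b_i,p_j-p_i\rangle\tag{5}$$

for all distinct $i,j\in[n]\cup\{*\}$, and

$$f_i-\langle a_i,u_i\rangle\le1,\qquad g_i-\langle b_i,p_i\rangle\le1\quad(i\in[n]),\qquad\|z\|^2\le1.\tag{6}$$

The pairs $(i,*)$ and $(*,i)$ give

$$\begin{gathered}\|a_i\|\le\kappa\|u_i-z\|,\qquad\|p_i-z\|\le(1+\kappa)\|u_i-z\|,\\ 0\le f_i\le\langle a_i,u_i-z\rangle,\qquad0\le g_i\le\langle b_i,p_i-z\rangle.\end{gathered}\tag{7}$$

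Thus a bound on $u_i$ yields bounds on $a_i,p_i,f_i,g_i$.

**Lemma 2.2** *For an admissible data set in $\mathbb R^d$ with $u_1=0$, there are convex functions $\psi_1,\psi_2:\mathbb R^d\to[0,\infty)$ that vanish at $z$ and are at most $1$ at the origin, such that $\nabla\psi_1$ is $\kappa$-Lipschitz, $\psi_1(u_i)=f_i$, and the operator (2) with $c=1$ satisfies $Su_i=p_i$ for all $i$.*

*Proof* By [21, Theorem 4], the inequalities (4) are equivalent to the existence of a convex $\psi_1$ with $\kappa$-Lipschitz gradient such that $\psi_1(u_i)=f_i$ and $\nabla\psi_1(u_i)=a_i$ for $i\in[n]\cup\{*\}$. Put $\psi_2(x)=\max_i\{g_i+\langle b_i,x-p_i\rangle\}$, with the same range of $i$. By (5), $b_i\in\partial\psi_2(p_i)$, which means $Su_i=p_i$. The index $*$ shows that both functions have minimum $0$ at $z$. The bounds at the origin follow from (6). □

We use two standard theorems.

**Lemma 2.3** ([3, 11])

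(i) *If the dual of a semidefinite maximization problem is strictly feasible and bounded below, then the maximum is attained and equals the dual infimum.*

(ii) *A set-valued map of a nonempty compact convex subset of $\mathbb R^m$ into itself has a fixed point if its graph is closed and its values are nonempty and convex.*

**Lemma 2.4** *Let $C\subset\mathbb R^m$ be compact and convex, $m\ge1$, and let $W:C\to\mathbb R^{d\times k}$ be continuous, with $d\ge m+k$. For each $\sigma>0$ there is a continuous $v:C\to\mathbb R^d$ with $\|v\|=1$ and $\|W^\top v\|\le\sigma$ on $C$.*

*Proof* Choose a polynomial map $W'$ within $\sigma/2$ of $W$ on $C$, in operator norm. The set $\{Y-W'(\zeta):\operatorname{rank}Y<k,\ \zeta\in\mathbb R^m\}$ is semialgebraic, of dimension at most $(k-1)(d+1)+m<dk$. Hence it misses some matrix $Z$ of norm at most $\sigma/2$, and $W'+Z$ has rank $k$ everywhere. The kernels of $(W'+Z)^\top$ form a vector bundle of positive rank over the contractible set $C$. This bundle is trivial, so it has a continuous unit section $v$. □

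Call a square matrix $A$ *dominant* if its off-diagonal entries are nonpositive and all its row sums and column sums are positive. Principal submatrices of a dominant matrix are dominant. Write $\mathbf 1$ for the vector of ones. The identity

$$\|v\|_A^2:=v^\top Av=\frac12\sum_{i\ne j}|A_{ij}|(v_i-v_j)^2+\frac12\sum_i(A\mathbf 1+A^\top\mathbf 1)_i\,v_i^2\tag{8}$$

shows that $\|\cdot\|_A$ is a norm. Examining a largest coordinate gives the *maximum principle*: if $t\ge0$, $v\le t$ on a set $T$, and $Av\le0$ off $T$, then $v\le t$ everywhere. In particular, $A^{-1}$ has nonnegative entries.

Suppose that $Ah\ge0$. Let $H_Th$ be the unique vector that equals $h$ on $T$ and satisfies $AH_Th=0$ off $T$. For $T\subset T'$,

$$0\le H_Th\le H_{T'}h\le h,\qquad AH_Th\ge0,\qquad\mathbf 1^\top AH_Th\le\mathbf 1^\top Ah.\tag{9}$$

Indeed, the maximum principle gives $0\le H_Th\le h$, so $AH_Th\ge Ah$ on $T$. Monotonicity in $T$ follows from $H_TH_{T'}h=H_Th$. The last inequality holds because the column sums are positive.

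The *capacity* of $T$ is $\operatorname{cap}(T)=\mathbf 1^\top AH_T\mathbf 1$. It is nondecreasing in $T$.

**Lemma 2.5** *If $A$ is dominant, $y\ge0$, and $h=A^{-1}y$, then*

$$\int_0^\infty t\operatorname{cap}\{i:h_i>t\}\,dt\le4y^\top h.$$

*Proof* Let $X_t$ be the killed continuous-time Markov chain with generator $-A$, started from the finite measure $A^\top\mathbf 1$. Write $\mathbb E$ for the corresponding integral, and set all functions equal to zero after killing. The occupation measure of each state is $1$, and $\operatorname{cap}(T)$ is the measure of the paths that visit $T$. Hence the integral in the statement is $\frac12\mathbb E\sup_th(X_t)^2$.

Put $Z=\int_0^\infty y(X_t)\,dt$. By the Markov property, $h(X_t)$ is at most the conditional expectation of $Z$ given the path up to time $t$. Doob's inequality gives

$$\mathbb E\sup_th(X_t)^2\le4\,\mathbb EZ^2=8\,\mathbb E\int_0^\infty y(X_t)h(X_t)\,dt=8y^\top h.\qquad\square$$

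## 3 The lower bound for algorithms with prescribed coefficients

In the next two lemmas, $A$ and $B$ are dominant $m\times m$ matrices, and capacities refer to $A$. We assume that, for some $\eta>0$:

**(H)** $|a^\top Bp|\le\eta\|a\|_A\|p\|_B$ whenever there is $j\in[m]$ such that $(Aa)_i=0$ for all $i>j$ and $p_i=0$ for all $i<j$.

We also fix positive integers $\ell,K$ with $2^K\ge4\ell$, and put $J=[\min\{\ell,m\}]$ and $\tau=64\eta^2K^3\ell$. The point of the first lemma is that $\tau$ can be taken nearly linear in $\ell$.

**Lemma 3.1** *If $y\ge0$ vanishes outside $T\subset J$ and $B^{-1}y\le\mathbf 1$, then $\mathbf 1^\top y\le\tau\operatorname{cap}(T)$.*

*Proof* Put $\Lambda=\mathbf 1^\top y$, $h=H_T\mathbf 1$, and $\gamma=\operatorname{cap}(T)$. We may assume that $\Lambda>0$.

*Step 1: a decomposition of $B^{-1}y$.* For $j\in J$, let $q^j\ge0$ be the vector supported on $\{j,\dots,m\}$ for which $Bq^j$ agrees on that set with the unit vector $e_j$. Then $Bq^j=e_j-\omega^j$, where $\omega^j\ge0$ is supported on $[j-1]$. Since the column sums of $B$ are positive, $\mathbf 1^\top\omega^j\le1$.

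Define $\varphi_j\ge0$ by downward recursion:

$$\varphi_j=y_j+\sum_{i\in J,\ i>j}\varphi_i\omega^i_j\qquad(j\in J).\tag{10}$$

Summing (10) over the indices from $j$ onward gives $\varphi_j\le\Lambda$.

For $I\subset J$, write $\varphi(I)=\sum_{j\in I}\varphi_j$ and $q^I=\sum_{j\in I}\varphi_jq^j$. By (10), $Bq^J=y$. Hence $0\le q^I\le q^J\le\mathbf 1$, and

$$\|q^I\|_B^2=\sum_{j\in I}\varphi_j\,(q^I)^\top(e_j-\omega^j)\le\varphi(I).\tag{11}$$

For $0\le s\le K$, put

$$\lambda_s=2^{-s}\Lambda,\qquad Y_s=\{j\in J:\varphi_j\ge\lambda_s\},\qquad Z_s=\{j\in J:\varphi_j<2\lambda_s\},\qquad I_s=Y_s\cap Z_s.$$

Then $Z_0=J$, the set $Z_s$ is the disjoint union of $I_s,\dots,I_{K-1},Z_K$, and $\varphi(Z_K)\le\Lambda/2$.

*Step 2: a dyadic estimate.* Fix $s<K$. Let $a^0=0$ and $a^j=H_{Y_s\cap[j]}h$ for $j\in J$. Define

$$\delta^s_j=h_j-a^{j-1}_j\ \ (j\in Y_s),\qquad\delta^s_j=0\ \ (j\notin Y_s),\qquad\Xi_s=\sum_{j\in J}\delta^s_j.$$

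The maximum principle gives $0\le a^j-a^{j-1}\le\delta_j^s\mathbf 1$. If $k<l$, then $a^l-a^k$ vanishes on $Y_s\cap[k]$, which contains the support of $Aa^k$. By (9),

$$\|a^l-a^k\|_A^2=(a^l-a^k)^\top Aa^l\le\gamma\sum_{k<j\le l}\delta_j^s.\tag{12}$$

We claim that, for $I\subset Z_s$ and $\iota\in\{0,1\}$,

$$\Big|\sum_{j\in I}\varphi_j\,(a^{j-\iota})^\top Bq^j\Big|\le E_s:=\eta K\sqrt{\gamma\,\Xi_s\,\varphi(Z_s)}.\tag{13}$$

The binary expansion of $j-\iota$ splits $(0,j-\iota]$ into dyadic intervals $(k,l]$, at most one of each length. The vector $a^{j-\iota}$ is the sum of the corresponding differences $a^l-a^k$. Let $I(k,l)$ be the set of those $j\in I$ whose splitting uses $(k,l]$. The sum in (13) equals

$$\sum_{(k,l]}(a^l-a^k)^\top Bq^{I(k,l)}.$$

Condition (H) applies to each term, because $A(a^l-a^k)$ vanishes after $l$ and $q^{I(k,l)}$ vanishes before $l$. For a fixed length, the intervals are disjoint, and so are the sets $I(k,l)$. By (11), (12), and the Cauchy–Schwarz inequality, each length contributes at most $\eta\sqrt{\gamma\,\Xi_s\,\varphi(I)}$. At most $K$ lengths occur, which proves (13).

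*Step 3: a bound on $\Lambda$.* For $j\in I_s$ we have $a^j_j=h_j$ and $a^j\le h$, so $h^\top Bq^j\le(a^j)^\top Bq^j$. Thus (13) gives $h^\top Bq^{I_s}\le E_s$. Also $h^\top Bq^j\le1$ for every $j$. Consequently,

$$h^\top Bq^{Z_s}\le E:=\frac\Lambda2+\sum_{t=0}^{K-1}E_t\qquad(0\le s<K).\tag{14}$$

For $s=0$ the left side is $h^\top y=\Lambda$. Therefore

$$\Lambda\le E\le2\sum_{s=0}^{K-1}E_s.\tag{15}$$

*Step 4: a bound on $\Xi_s$.* Fix $s<K$ again and put $w^j=h-a^j$. These vectors are nonnegative and nonincreasing in $j$. By (14), by (13) with $\iota=1$, and then by (10),

$$2E\ge\sum_{j\in Z_s}\varphi_j\,(w^{j-1})^\top(e_j-\omega^j)\ge\sum_{j\in Z_s}\varphi_jw^{j-1}_j-\sum_{i\in J}\varphi_iw^i_i.$$

If $i\in Y_s$, then $w_i^i=0$. If $i\notin Y_s$, then $i\in Z_s$ and $w^i_i=w^{i-1}_i$. Hence the right side equals $\sum_{j\in I_s}\varphi_j\delta^s_j$, and

$$\sum_{j\in I_s}\delta^s_j\le2E/\lambda_s.$$

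For $t\le s$ we have $Y_t\subset Y_s$, so (9) gives $\delta_j^s\le\delta_j^t$ for $j\in I_t$. Since $Y_s=I_0\cup\dots\cup I_s$,

$$\Xi_s\le\sum_{t\le s}\frac{2E}{\lambda_t}\le\frac{4E}{\lambda_s}.$$

Finally, summing a geometric series for each $j$ gives $\sum_s\varphi(Z_s)/\lambda_s\le4\ell$. From (15),

$$E\le4\eta K\sqrt{\gamma E}\,\sum_{s=0}^{K-1}\sqrt{\varphi(Z_s)/\lambda_s}\le8\eta\sqrt{K^3\ell\gamma E}.$$

Thus $\Lambda\le E\le\tau\gamma$. □

**Lemma 3.2** *If $y\ge0$ vanishes outside $J$, then $y^\top A^{-1}y\le16\tau\,y^\top B^{-1}y$.*

*Proof* Put $h=A^{-1}y$ and $p=B^{-1}y$. For $t>0$, let $y^t$ agree with $y$ on

$$T_t=\{i\in J:h_i>t,\ 8\tau p_i\le t\}$$

and vanish elsewhere. On $T_t$ we have $B^{-1}y^t\le p\le t/(8\tau)$. By the maximum principle, $B^{-1}y^t\le t/(8\tau)$ everywhere. Lemma 3.1 gives $\mathbf 1^\top y^t\le\frac t8\operatorname{cap}\{i:h_i>t\}$. By Lemma 2.5,

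$$y^\top h=\int_0^\infty\sum_{i:\,h_i>t}y_i\,dt\le8\tau\,y^\top p+\int_0^\infty\mathbf 1^\top y^t\,dt\le8\tau\,y^\top p+\tfrac12y^\top h.\qquad\square$$

Let $Q$ be a strictly lower triangular real $n\times n$ matrix. It describes the algorithm $u_i=\sum_{j<i}Q_{ij}Su_j$, started at $0$. Let $\mathcal F(Q)$ be the set of triples $(\Gamma,f,g)$ that come from admissible data sets with $u_i=\sum_{j<i}Q_{ij}p_j$, where $\Gamma$ is the Gram matrix of $p_1,\dots,p_n,a_1,\dots,a_n,z$. This set is defined by $\Gamma\succeq0$ and the linear inequalities (4)–(6), so it is closed and convex.

**Theorem 3.3** *Let $\kappa\ge2$, and let $\ell$ be given by (3). For every strictly lower triangular $Q$, the set $\mathcal F(Q)$ contains a triple with*

$$f_n\ge\varepsilon_*:=\frac1{216\lceil n/\ell\rceil^2}.$$

*Proof* *Step 1: duality.* We maximize $f_n$ over $\mathcal F(Q)$. Attach nonnegative multipliers $\lambda_{ij}$ to (4), $\mu_{ij}$ to (5), and $\lambda_i^0,\mu_i^0,\nu$ to the three parts of (6). They are dual feasible if, in the Lagrangian, the coefficients of all $f_i,g_i$ vanish and the quadratic form in $(p,a,z)\in\mathbb R^{2n+1}$ is negative semidefinite. Their dual value is

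$$\varepsilon=\nu+\sum_i(\lambda_i^0+\mu_i^0)\ge0.$$

The dual is strictly feasible. To see this, start from positive multipliers and make the coefficients of $f_i,g_i$ vanish by adjusting $\lambda_{*i}-\lambda_{i*}$ and $\mu_{*i}-\mu_{i*}$. These coefficients stay zero if we increase $\nu$, or increase $\lambda_{i*}$ and $\lambda_{*i}$ equally, or increase $\mu_{i*}$ and $\mu_{*i}$ equally. The three operations add positive multiples of

$$-z^2,\qquad a_i(u_i-z)-a_i^2/\kappa,\qquad(u_i-p_i-a_i)(p_i-z)$$

to the quadratic form. Order the variables as $z,a_1,p_1,\dots,a_n,p_n$, and assign these forms to $z,a_i,p_i$, respectively. Each form involves only its own variable and earlier ones, and it reduces to a negative square when the earlier ones vanish. Adding sufficiently large multiples, from the last variable to the first, makes the whole form negative definite.

The dual infimum is approached by strictly feasible points. By Lemma 2.3(i), it suffices to prove $\varepsilon\ge\varepsilon_*$ when all multipliers are positive. We may assume that $\varepsilon\le1/16$.

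For distinct $i,j\in[n]$, put

$$A_{ji}=-\lambda_{ij},\qquad B_{ij}=-\mu_{ij},\qquad A_{ii}=\lambda_i^0+\sum_{k\ne i}\lambda_{ik},\qquad B_{ii}=\mu_i^0+\sum_{k\ne i}\mu_{ik},$$

where the sums include $k=*$. Also put $r_i=\lambda_{i*}$ and $\tilde r_i=\mu_{i*}$. The definitions and the vanishing of the coefficients of $f_i,g_i$ give

$$A^\top\mathbf 1=r+\lambda^0,\qquad A\mathbf 1=(\lambda_{*i})_i+e_n,\qquad B\mathbf 1=\tilde r+\mu^0,\qquad B^\top\mathbf 1=(\mu_{*i})_i.\tag{16}$$

Hence $A$ and $B$ are dominant. By (8), the weighted sum of the terms $(a_i-a_j)^2/(2\kappa)$ is at most $\|a\|_A^2/\kappa$. Dual feasibility therefore implies that, for all $a,p\in\mathbb R^n$ and $z\in\mathbb R$,

$$(Aa)^\top Qp-z\,r^\top a-\frac1\kappa\|a\|_A^2+(Qp-p-a)^\top(Bp-z\tilde r)\le\varepsilon z^2.\tag{17}$$

*Step 2: condition (H).* Define $D(p)=(p-Qp)^\top Bp$. Taking $z=0$ in (17) and scaling $a$ shows that $D\ge0$ and

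$$|(Aa)^\top Qp-a^\top Bp|\le2\|a\|_A\sqrt{D(p)/\kappa}\le\|a\|_A^2+D(p)/\kappa.\tag{18}$$

The choice $a=Qp$ gives $-(Qp)^\top Bp\le D(p)/\kappa$. Since $\kappa\ge2$, it follows that $D(p)\le2\|p\|_B^2$.

If $Aa$ vanishes after $j$ and $p$ vanishes before $j$, then $(Aa)^\top Qp=0$, because $Q$ is strictly lower triangular. Thus (18) gives (H) with $\eta^2=8/\kappa$. Extending vectors by zero, we obtain (H) also for the principal submatrices of $A,B$ on each set $V_k=\{k+1,\dots,n\}$.

*Step 3: blocks of length at most $\ell$.* For $0\le k\le n$, let $p^k\ge0$ be the vector supported on $V_k$ with $Bp^k=\tilde r$ on $V_k$. In particular, $p^n=0$. Since $Qp^k-p^k$ is supported on $V_k$, inequality (17) with $a=0$, $p=p^k$, and $z=2$ gives $D(p^k)\le4\varepsilon$.

Let $k<l\le\min\{k+\ell,n\}$ and $p=p^k-p^l$. As $\sqrt D$ is a seminorm, $D(p)\le16\varepsilon$. We show that

$$\|p\|_B^2\le3D(p)\le48\varepsilon.\tag{19}$$

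Let $y$ be the restriction of $Bp$ to $V_k$. It vanishes on $V_l$. For $k<i\le l$, we have $y_i=\tilde r_i-(Bp^l)_i\ge0$.

If $\ell=1$, then $Qp$ is supported on $V_l$. Hence $(Qp)^\top Bp=0$ and $D(p)=\|p\|_B^2$.

If $\ell>1$, take $K=\lceil\log_2\kappa\rceil$. By (3), $2^K\ge4\ell$ and $16\tau=2^{13}K^3\ell/\kappa\le1/4$. Let $h$ be supported on $V_k$ with $Ah=y$ on $V_k$. Lemma 3.2, applied to the principal submatrices on $V_k$, gives

$$h^\top Bp=\|h\|_A^2\le\tfrac14\|p\|_B^2.$$

Moreover, $(Ah)^\top Qp=(Bp)^\top Qp=\|p\|_B^2-D(p)$. Using (18) with $a=h$, we obtain

$$\|p\|_B^2\le(1+1/\kappa)D(p)+2\|h\|_A^2\le\tfrac32D(p)+\tfrac12\|p\|_B^2.$$

This proves (19). Splitting $[n]$ into $\lceil n/\ell\rceil$ blocks and using the triangle inequality yields

$$\|p^0\|_B^2\le48\varepsilon\lceil n/\ell\rceil^2.\tag{20}$$

*Step 4: a lower bound on $\|p^0\|_B$.* Put $M=\mathbf 1^\top A\mathbf 1$ and $\tilde M=\mathbf 1^\top\tilde r$. By (16), $M\ge1$ and $\mathbf 1^\top r\ge M-\varepsilon$. Inequality (17), with $p=0$ and $a$ an arbitrary multiple of $\mathbf 1$, gives

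$$|\mathbf 1^\top r-\tilde M|\le2\sqrt{\varepsilon M/\kappa}.$$

Hence $\tilde M\ge M(1-1/16-1/\sqrt8)>1/2$.

Since $\tilde M=(B^\top\mathbf 1)^\top p^0$, the Cauchy–Schwarz inequality, (8), and (16) give

$$\tilde M^2\le2(\mathbf 1^\top B\mathbf 1)\|p^0\|_B^2\le2(\tilde M+\varepsilon)\|p^0\|_B^2\le\tfrac94\tilde M\|p^0\|_B^2.$$

Thus $\|p^0\|_B^2\ge2/9$. Together with (20), this gives $\varepsilon\ge\varepsilon_*$. □

## 4 The lower bound for continuous fixed point algorithms

For each matrix $Q$, the hard triples of Theorem 3.3 form a convex set. Conversely, an adaptive algorithm responds to given data by choosing a matrix $Q$. We obtain a hard problem for the algorithm from a fixed point of the composition of these two maps.

**Theorem 4.1** *Let $c,L,R>0$ with $\kappa=cL\ge2$, let $\ell$ be given by (3), and suppose that $\dim\mathcal H\ge2(N+3)^2$. For every continuous fixed point algorithm with $N$ evaluations and starting point $x_0$, there is a problem (1) with a minimizer $x^*$ such that*

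$$\|x_0-x^*\|\le R,\qquad\Psi(x_0)-\Psi^*\le\frac{2R^2}c,\tag{21}$$

*and*

$$\Psi(u_{N+1})-\Psi^*\ge\frac{R^2}{216\,c\,\lceil(N+1)/\ell\rceil^2}.$$

*Proof* *Step 1: reductions.* The substitution $\psi_i(x)=\frac{R^2}c\tilde\psi_i\big(\frac{x-x_0}R\big)$ reduces the statement to $c=R=1$, $x_0=0$, and $L=\kappa$.

Put $n=N+1$ and $d=2(N+3)^2$. We may assume that $\mathcal H=\mathbb R^d$. Otherwise, let $P$ be the projection onto a $d$-dimensional subspace, and find a hard problem in that subspace for the maps $P\mathcal A_i$. Extend $\psi_1$ as $\psi_1\circ P$, and extend $\psi_2$ by $+\infty$. The new forward–backward operator is $S\circ P$, and the error of the output does not decrease.

By Lemma 2.2, it suffices to find an admissible data set in $\mathbb R^d$ with $f_n\ge\varepsilon_*$ and

$$u_1=0,\qquad u_{i+1}=\mathcal A_i(p_1,\dots,p_i)\quad(i<n).\tag{22}$$

Define $\rho_1=0$. Let $\rho_{i+1}$ be the maximum of $\|\mathcal A_i(p_1,\dots,p_i)\|$ subject to $\|p_j\|\le1+(1+\kappa)(1+\rho_j)$ for $j\le i$, and put $\rho=\max_i\rho_i$. Compose each $\mathcal A_i$ with the projection onto the ball of radius $\rho$. By (7) and induction, an admissible data set that satisfies (22) for the new maps also satisfies it for the original ones. So we may assume that all $\mathcal A_i$ are bounded by $\rho$.

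*Step 2: the response of the algorithm.* Fix $\sigma\in(0,1)$. Let $\mathcal Q$ be the set of strictly lower triangular matrices with $\sigma\sum_jQ_{ij}^2\le n\rho^2$ for all $i$. By (7) and induction on $i$, all the sets $\mathcal F(Q)$ with $Q\in\mathcal Q$ lie in one compact convex set $C$ of triples with $\Gamma\succeq0$. The space of triples has dimension $m=2n^2+5n+1$, and $d\ge m+3n$.

For $\zeta=(\Gamma,f,g)\in C$, let

$$\bar p_1,\dots,\bar p_n,\bar a_1,\dots,\bar a_n,\bar z\in\mathbb R^{2n+1}$$

be the columns of the upper triangular Cholesky factor of $\Gamma+\sigma I$. They depend continuously on $\zeta$ and have Gram matrix $\Gamma+\sigma I$. The vectors $\bar p_1,\dots,\bar p_i$ form a basis of the span of $e_1,\dots,e_i$.

We now construct continuous $\mathbb R^d$-valued functions of $\zeta$, starting from $\hat u_1=0$. Suppose that $i\le n$ and that $\hat u_1,\dots,\hat u_i,v_1,\dots,v_{i-1}$ have been defined. By Lemma 2.4, choose a continuous unit vector $v_i$ whose inner products with all of them are at most $\sigma$ in absolute value. Set

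$$\hat p_i=\sum_{j\le i}(\bar p_i)_jv_j,\qquad\hat u_{i+1}=\mathcal A_i(\hat p_1,\dots,\hat p_i)\quad\text{if }i<n.$$

Then choose $v_{n+1},\dots,v_{2n+1}$ in the same way, each nearly orthogonal to all the $\hat u_i$ and to the preceding $v_j$.

Let $V$ be the matrix with columns $v_1,\dots,v_{2n+1}$, so that $\hat p_i=V\bar p_i$. Put $\hat a_i=V\bar a_i$ and $\hat z=V\bar z$. Let $\bar u_i$ be obtained from $V^\top\hat u_i$ by setting the coordinates from $i$ onward to zero. Then

$$V^\top V=I+O(\sigma),\qquad V^\top\hat u_i=\bar u_i+O(\sigma),\tag{23}$$

with constants that depend only on $n$.

There is a unique strictly lower triangular $Q=Q(\zeta)$ with $\bar u_i=\sum_{j<i}Q_{ij}\bar p_j$, and it is continuous in $\zeta$. Each coordinate of $\bar u_i$ is at most $\rho$ in absolute value, so

$$\sum_{j,k<i}Q_{ij}Q_{ik}\Gamma_{jk}+\sigma\sum_{j<i}Q_{ij}^2=\|\bar u_i\|^2\le n\rho^2.\tag{24}$$

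In particular, $Q(\zeta)\in\mathcal Q$.

*Step 3: a fixed point.* The map

$$\zeta\longmapsto\{(\Gamma',f',g')\in\mathcal F(Q(\zeta)):f'_n\ge\varepsilon_*\}$$

has closed graph and convex values in $C$. Its values are nonempty by Theorem 3.3. By Lemma 2.3(ii), it has a fixed point $\zeta=(\Gamma,f,g)$.

Choose vectors $p_i,a_i,z$ with Gram matrix $\Gamma$, and put $u_i=\sum_{j<i}Q_{ij}p_j$ with $Q=Q(\zeta)$. This data set is admissible. By (24), $\|u_i\|^2\le n\rho^2$. It follows from (7) that $\zeta$, and hence all the vectors with hats, are bounded independently of $\sigma$. Furthermore,

$$\langle\bar u_i,\bar p_j\rangle=\langle u_i,p_j\rangle+\sigma Q_{ij},\qquad\langle\bar u_i,\bar a_j\rangle=\langle u_i,a_j\rangle,\qquad\langle\bar u_i,\bar z\rangle=\langle u_i,z\rangle,$$

and $|\sigma Q_{ij}|\le\rho\sqrt{n\sigma}$ by (24).

Together with (23), this shows that the vectors with hats reproduce every inner product of the data set within $O(\sqrt\sigma)$, except possibly the products $\langle u_i,u_j\rangle$ with $i,j\in[n]$. Those products do not occur in (4)–(6). Hence $(\hat z,\hat u_i,\hat p_i,\hat a_i,f_i,g_i)$ satisfies (4)–(6) within $O(\sqrt\sigma)$. It satisfies (22) and $f_n\ge\varepsilon_*$ exactly.

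Let $\sigma\to0$ along a sequence on which these data converge. Since the maps $\mathcal A_i$ are continuous, the limit is the required data set. □

**Remark 4.2** If $N<\ell$, the error in Theorem 4.1 is at least $1/432$ of the initial error. In the worst case, order $\kappa/\log^3\kappa$ evaluations are therefore needed even to gain a fixed factor. The error is not caused by infeasibility of the output: the hard problem has a common minimizer of $\psi_1$ and $\psi_2$, and the lower bound holds for the error in $\psi_1$ alone.

## 5 Application to SP-FBS and sharpness of the bound

The iterate $x_{n+1}$ of SP-FBS uses $3n$ evaluations of $S$, so Theorem 4.1 has the following consequence.

**Corollary 5.1** *Consider SP-FBS with $x_0=x_1$ and a constant stepsize $c\ge2/L$. Let its inertial and relaxation parameters be arbitrary real numbers, or continuous functions of the points already computed. If $\dim\mathcal H\ge18(n+1)^2$, then there is a problem satisfying (21) for which*

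$$\Psi(x_{n+1})-\Psi^*\ge\frac{R^2}{216\,c\,\lceil(3n+1)/\ell\rceil^2}.$$

The same reasoning applies to Mann, Ishikawa, and Halpern iterations, with any number of inertial terms. It includes the common adaptive rule $\alpha_n=\min\{\alpha,\epsilon_n/\|x_n-x_{n-1}\|\}$, where $\epsilon_n>0$ and $\alpha_n=\alpha$ if $x_n=x_{n-1}$.

To show that Theorem 4.1 is nearly sharp, we use two Mann steps that share one evaluation of $S$. The analysis is a potential argument of Nesterov's type [1, 17], with the nonsmooth term averaged as in conditional gradient methods.

---

**Algorithm 1** Inertial algorithm for a long stepsize

Take $x_0=w_0\in\operatorname{dom}\psi_2$. Put $\theta=1/(1+\kappa)$, $t_k=1+k\theta/2$, and $d_k=\theta+(1-\theta)t_{k+1}$. For $k\ge0$, compute

$$\begin{aligned}u_k&=x_k+(t_k/d_k)(w_k-x_k),\\ x_{k+1}&=(1-\theta)x_k+\theta Su_k,\\ w_{k+1}&=(1-2\theta)u_k+2\theta Su_k.\end{aligned}$$

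---

**Theorem 5.2** *If $\kappa\ge2$ and $x^*$ minimizes $\Psi$, then Algorithm 1 satisfies*

$$\Psi(x_N)-\Psi^*\le\Big(\Psi(x_0)-\Psi^*+\frac{\|x_0-x^*\|^2}{4c}\Big)\Big(1+\frac N{4(1+\kappa)}\Big)^{-2}.$$

*Proof* After multiplying both functions by $c$, we may take $c=1$ and $L=\kappa$. Put

$$G_k=u_k-Su_k,\qquad v_k=2x_k-w_k,\qquad z_k=x_k+t_k(w_k-x_k),$$

$$\Delta_k=\tfrac12\psi_1(w_k)+\tfrac12\psi_1(v_k)+\psi_2(x_k)-\Psi^*.$$

By convexity, $\Delta_k\ge\Psi(x_k)-\Psi^*$, with equality for $k=0$.

Fix $k$ and write

$$\delta=\frac\theta{d_k},\qquad\gamma=\theta(1+t_{k+1}),\qquad\chi=\frac{2(1-\theta)t_k}{d_k+t_k}.$$

Substitution gives

$$w_{k+1}=u_k-2\theta G_k,\qquad v_{k+1}=\chi v_k+(1-\chi)u_k,\qquad z_{k+1}=z_k-\gamma G_k,$$

$$\xi:=x_{k+1}-(1-\delta)x_k-\delta x^*=\delta(z_k-x^*)-\theta G_k.$$

Since $t_k$ and $d_k$ lie in $[1,t_{k+1}]$, we have $\delta\le\theta$ and $0\le\chi\le(1-\theta)t_{k+1}/d_k=1-\delta$.

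Let $a=\nabla\psi_1(u_k)$, so that $G_k-a\in\partial\psi_2(Su_k)$. Start from $\psi_2(x_{k+1})\le(1-\theta)\psi_2(x_k)+\theta\psi_2(Su_k)$. Apply the subgradient inequality at $Su_k$ to $x_k$ with weight $\theta-\delta$, and to $x^*$ with weight $\delta$. This yields

$$\psi_2(x_{k+1})\le(1-\delta)\psi_2(x_k)+\delta\psi_2(x^*)+\langle G_k-a,\xi\rangle.\tag{25}$$

The function $\phi=\psi_1-\psi_1(u_k)-\langle a,\cdot-u_k\rangle$ is convex, nonnegative, and zero at $u_k$. Hence $\phi(v_{k+1})\le(1-\delta)\phi(v_k)$. By smoothness, $\phi(w_{k+1})\le2\kappa\theta^2\|G_k\|^2$. Restoring the affine part, we obtain

$$\frac{\psi_1(w_{k+1})+\psi_1(v_{k+1})}2\le(1-\delta)\frac{\psi_1(w_k)+\psi_1(v_k)}2+\delta\psi_1(x^*)+\langle a,\xi\rangle+\kappa\theta^2\|G_k\|^2.\tag{26}$$

Add (25) and (26). Since $\theta-\kappa\theta^2=\theta^2$ and $\delta\gamma\le2\theta^2$,

$$\begin{aligned}\Delta_{k+1}&\le(1-\delta)\Delta_k+\delta\langle G_k,z_k-x^*\rangle-\theta^2\|G_k\|^2\\&\le(1-\delta)\Delta_k+\frac\delta{2\gamma}\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big).\end{aligned}$$

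Let $P_k=(1+t_k)(\theta+(1-\theta)t_k)$, so that $P_{k+1}=\gamma/\delta$. From $t_{k+1}(1+t_{k+1})\le(t_k+\theta)(1+t_k)$ we get

$$(1-\delta)P_{k+1}=(1-\theta)t_{k+1}(1+t_{k+1})\le P_k.$$

Therefore $P_k\Delta_k+\frac12\|z_k-x^*\|^2$ is nonincreasing. The result follows from $z_0=x_0$, $P_0=2$, and $P_N\ge2(1+N\theta/4)^2$. □

**Corollary 5.3** *Let $N\ge\kappa\ge2$ and $\dim\mathcal H\ge2(N+3)^2$. Let $\mathcal E_N$ be the infimum, over continuous fixed point algorithms with $N$ evaluations, of the worst objective error on problems satisfying (21). For an absolute constant $C_0$,*

$$\frac{\kappa}{C_0\log^6\kappa}\cdot\frac{LR^2}{N^2}\le\mathcal E_N\le81\,\kappa\,\frac{LR^2}{N^2}.$$

*Proof* For the lower bound, use Theorem 4.1 with $\lceil(N+1)/\ell\rceil\le2N/\ell$ and $\ell\ge\kappa/(2^{16}\lceil\log_2\kappa\rceil^3)$. For the upper bound, use Theorem 5.2 with (21) and $1+\kappa\le3\kappa/2$. □

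**Remark 5.4** FISTA with backtracking [1], started from the same stepsize $c$ and halving it when necessary, has error at most $4LR^2/(N+1)^2$ after $N$ iterations. It rejects at most $\lceil\log_2\kappa\rceil$ trial steps in total. In the setting of Corollary 5.3, a linesearch thus improves on every continuous fixed point algorithm by a factor $\kappa^{1-o(1)}$ in the worst case.

## 6 Conclusions

We proved that continuous fixed point algorithms cannot make up for a long constant stepsize in the forward–backward operator. In high dimension, for $N\ge cL\ge2$ and problems satisfying (21), their optimal objective error is $cL$ times the classical order $LR^2/N^2$, up to a constant and a factor $\log^6(cL)$. This limits how far the fixed point approach of [25] can be extended without a linesearch.

The hard problem depends on the algorithm and on $N$, and it is obtained nonconstructively. The constants have not been optimized, and numerically the bound improves on the classical one only for very large $cL$. We do not know whether the logarithmic factor can be removed. The proof also does not cover randomized algorithms or discontinuous rules, such as restarts triggered by a threshold test.
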